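# THE EXACT RANGE OF SHARP LARGE DEVIATIONS FOR THE NADARAYA-WATSON ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Joutard obtained a Bahadur-Rao formula for the probability that the Nadaraya-Watson estimator exceeds the regression function by a fixed amount $\alpha$. We determine how fast $\alpha$ may grow. We consider additive log-concave noise with a regular tail of type $\exp(-y^p/p)$, $p>1$, and symmetric unimodal kernels that vanish in a regularly varying way. Under mild conditions on the design, the regression function and the bandwidth $h$, the formula holds uniformly up to a level $\alpha_n$ if and only if $\alpha_n$ is negligible compared with an explicit threshold. For Gaussian noise and $nh^5=O(1)$, the threshold has order $(nh)^{1/6}$ with the Epanechnikov kernel and $(nh)^{1/4}(\log nh)^{-1/8}$ with the Gaussian kernel. At the threshold an oscillating Jacobi theta factor appears, even when the whole model is smooth. No other choice of rate or prefactor removes it, and we compute the smallest error that a formula of Bahadur-Rao type can achieve there.

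**Key words:** Nadaraya-Watson estimator, sharp large deviations, saddlepoint approximation, Cramér's condition, theta function.

**Résumé:** Sous des hypothèses de régularité sur le bruit, le noyau et la fenêtre, nous déterminons jusqu'à quel niveau de déviation la formule de Bahadur-Rao reste valable pour l'estimateur de Nadaraya-Watson. Au seuil apparaît une fonction thêta de Jacobi, qu'aucun choix du taux ou du préfacteur ne peut absorber.

**Mots-clés:** estimateur de Nadaraya-Watson, grandes déviations précises, approximation du point-selle, condition de Cramér, fonction thêta.

## 1 Introduction

We start with the classical formula whose limits we study. Let $\bar U_n$ be the mean of $n$ i.i.d. centered non-lattice random variables with exponential moments. For a fixed level $\alpha>0$ in a suitable range, Bahadur and Rao [1] proved that

$$\mathbb P(\bar U_n>\alpha)=C\,n^{-1/2}e^{-nI}(1+o(1)), \tag{1}$$

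where $C$ and $I$ depend on $\alpha$ and on the common distribution.

Our setting is nonparametric regression. Given an i.i.d. sample $(X_j,Y_j)_{j\le n}$, a kernel $K$ and a bandwidth $h$, the Nadaraya-Watson estimator ([14]; [16]) of $r(z_0)=\mathbb E(Y_1|X_1=z_0)$ is

$$\hat r_n(z_0)=\frac{\sum_j Y_jK((z_0-X_j)/h)}{\sum_jK((z_0-X_j)/h)} .$$

We are interested in

$$P_n(\alpha)=\mathbb P(\hat r_n(z_0)-r(z_0)>\alpha)=\mathbb P\Big(\sum_{j=1}^nW_j>0\Big),\qquad W_j=K\Big(\frac{z_0-X_j}h\Big)(Y_j-r(z_0)-\alpha). \tag{2}$$

By convention, no deviation occurs when the denominator of $\hat r_n(z_0)$ vanishes.

The logarithmic behavior of $P_n(\alpha)$ was found by Louani [11] (see also [13]). Joutard [9, Theorem 4.1] gave a sharp version. Under regularity and integrability assumptions, for fixed $\alpha$ and $nh^2\to c$, it reads

$$P_n(\alpha)=\frac{\exp[nhI_\alpha(\tau_\alpha)+cH_\alpha(\tau_\alpha)]}{\tau_\alpha(2\pi nhI_\alpha''(\tau_\alpha))^{1/2}}(1+o(1)), \tag{3}$$

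where $I_\alpha$ and $H_\alpha$ are explicit and $\tau_\alpha$ minimizes $I_\alpha$. The proof uses an Edgeworth expansion and a version of Cramér's condition, following Hall [7]. Related results at a fixed level are given in [5] and [10] for general sequences, and in [15] for shot noise.

The right-hand side of (3) is an expansion in $h$ of the Bahadur-Rao approximation with exact exponent and exact variance,

$$B_n(\alpha)=\frac{M(\tau)^n}{\tau\,(2\pi nM''(\tau)/M(\tau))^{1/2}},\qquad M(t)=\mathbb Ee^{tW_1},\quad M'(\tau)=0. \tag{4}$$

We work with (4), so that no failure can be blamed on this expansion.

Approximations of this kind often remain accurate arbitrarily far in the tail. Daniels [6] and Jensen [8] showed this for several classes of i.i.d. sums, and [8] also covers compound Poisson sums. Butler and Wood [4] give conditions under which the relative error has a finite limit. These are the closest works that we know. They concern a fixed summand distribution, whereas the law of $W_1$ depends on $h$ and $\alpha$. To our knowledge, the range of levels in which (3) or (4) holds has not been determined.

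We determine it for log-concave noise with a tail of type $\exp(-y^p/p)$ and for kernels that vanish regularly, with an index $b>-1$. The precise assumptions are in Section 2.1. The results are the following.

- The ratio $P_n(\alpha)/B_n(\alpha)$ is equivalent to a Jacobi theta function, in a range of levels described by $(R.1)$–$(R.3)$ below (Theorem 2.1).
- Suppose that $nh^5=O(1)$, or that $nh^2=O(1)$ for kernels with polynomial tails. Then the ratio tends to 1 uniformly up to $\alpha_n$ if and only if $\alpha_n=o(\alpha_n^*)$. Here $\alpha_n^*=(nh)^{1/(p(2+b))+o(1)}$ is explicit (Theorem 3.1).
- From the threshold on, and within the range of Theorem 2.1, every formula of the form (1) fails, whatever its constants. We find the least possible error (Theorem 3.2).

The reason is as follows. The cheapest way to produce a very large deviation is to empty the window around $z_0$, except for a group of outliers at its center. These outliers make nearly equal contributions to $\sum W_j$, and their number is an integer. Once one contribution is as large as the remaining fluctuations of the sum, the sum behaves like a lattice variable.

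Theta functions arise in a similar way from the integer filling numbers of multi-cut matrix models [3], although we use no result from that theory. Our tools are classical: exponential tilting, regular variation, and the extraction of a uniform component from a distribution.

Section 2 contains the assumptions and the theta function formula. Section 3 derives the range of validity of (4) and the lower bound for all formulas of the form (1).

## 2 Sharp Large Deviations at a growing level

### 2.1 Notations and assumptions

Let $Y=r(X)+\epsilon$, where $\epsilon$ is independent of $X$. We write $f$ and $g$ for the densities of $X$ and $\epsilon$, and $L(v)=\log\mathbb Ee^{v\epsilon}$. The variable $Z=(z_0-X)/h$ has density $hf(z_0-hz)$, and $W=K(Z)(Y-r(z_0)-\alpha)$. Multiplying $K$ by a constant changes neither $P_n$ nor $B_n$, so we normalize it by $K(0)=1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

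$(C.1)$ $f$ is bounded and continuous at $z_0$, with $f(z_0)>0$. The function $r$ is bounded and $|r(x)-r(z_0)|\le C|x-z_0|$.

$(C.2)$ $K$ is even, nonincreasing on $[0,\infty[$, tends to 0 at infinity, and satisfies $1-K(z)\le C|z|$.

$(C.3)$ On some interval $]0,u_0[$, the image of the Lebesgue measure under $K$ has a density, which is equivalent to $k(u)/u$ as $u\to0$. Here $k$ is positive and continuous on $]0,\infty[$, and regularly varying at 0 with index $b>-1$.

$(C.4)$ $g$ is positive and log-concave, $\mathbb E\epsilon=0$, and $L$ is finite on $[0,\infty[$. For some $q>1$, $L''(v)\sim(q-1)v^{q-2}$ as $v\to\infty$. We put $p=q/(q-1)$.

**Remark 2.1**

(i) Assumption $(C.3)$ covers compact and unbounded supports at once. A kernel vanishing like $(1-|z|)^{j}$ has $b=1/j$. The Gaussian and exponential kernels have $b=0$, and the Cauchy kernel has $b=-1/2$. The uniform kernel is excluded.

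(ii) Standard Gaussian noise satisfies $(C.4)$ with $p=q=2$. By Laplace's method, so does $g(y)\propto\exp(-|y|^p/p)$ for every $p>1$, with $q=p/(p-1)$. The constant $q-1$ only fixes the unit of $Y$.

(iii) We have $M'(0)=-hf(z_0)\alpha\int K+o(h)(1+\alpha)$. Moreover $M$ is strictly convex and $M(t)\to\infty$ as $t\to\infty$. So, given $\alpha_0>0$ and $h$ small enough, $\tau>0$ exists and is unique for all $\alpha\ge\alpha_0$. It is continuous in $\alpha$.

We introduce three explicit parameters:

$$a=\frac{(q\alpha)^p}{p},\qquad \lambda=\Gamma(b+1)(q-1)^b\,nhf(z_0)\,k(1/a),\qquad \kappa=(q+b+1)\frac{\lambda}{a^2}. \tag{5}$$

Limits are taken along a sequence of triples $(n,h,\alpha)$ such that

$(R.1)$ $h\to0$, $nh\to\infty$ and $\liminf\alpha>0$.

$(R.2)$ $ha^\eta\to0$ for some $\eta>\max(0,-b,1/2-1/p)$.

$(R.3)$ $\lambda/a\to\infty$.

We may and do take $\eta<1$. Since the sequence is arbitrary, our limits are uniform over any sets of triples from which every selection satisfies these conditions.

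Call an observation *central* if $K(Z)>1/2$, and let $\mathcal N$ be the number of central observations in the sample. Set

$$M_1(t)=\mathbb E[e^{tW};K(Z)>1/2],\qquad M_0(t)=\mathbb E[e^{tW};K(Z)\le1/2],\qquad m=n\frac{M_1(\tau)}{M(\tau)} .$$

Thus $m$ is the mean of $\mathcal N$ after the exponential change of probability.

Finally, we need the theta function

$$\Theta_\kappa(x)=\frac1{\sqrt{2\pi\kappa}}\sum_{j\in\mathbb Z}e^{-(j-x)^2/(2\kappa)}=1+2\sum_{l\ge1}e^{-2\pi^2l^2\kappa}\cos(2\pi lx). \tag{6}$$

With $Q=e^{-2\pi^2\kappa}$, Jacobi's triple product gives

$$\Theta_\kappa(x)=\prod_{l\ge1}(1-Q^{2l})\big(1+2Q^{2l-1}\cos(2\pi x)+Q^{4l-2}\big). \tag{7}$$

Hence the maximum of $\Theta_\kappa$ is $\Theta_\kappa(0)>1$, which decreases in $\kappa$. Its minimum is $\Theta_\kappa(1/2)\in\,]0,1[$, which increases in $\kappa$. Both tend to 1 as $\kappa\to\infty$. If $\|x\|$ is the distance from $x$ to $\mathbb Z$, then for $\kappa\le1$,

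$$\log\Theta_\kappa(x)=-\frac{\|x\|^2}{2\kappa}-\frac12\log\kappa+O(1). \tag{8}$$

### 2.2 Main Theorem

**Theorem 2.1.** *Assume $(C.1)$–$(C.4)$ and $(R.1)$–$(R.3)$.*

*(i) There is a sequence $\kappa'\sim\kappa$ such that*

$$P_n(\alpha)=B_n(\alpha)\,\Theta_{\kappa'}(m)\,(1+o(1)). \tag{9}$$

*If $\liminf\kappa>0$, one can take $\kappa'=\kappa$. If $\alpha\to\infty$, then $m\sim\lambda/a$ and $m=o(n)$.*

*(ii) Suppose that $\kappa$ has a limit in $]0,\infty[$. Consider the law of $\mathcal N$ given $\hat r_n(z_0)-r(z_0)>\alpha$, and the law on $\mathbb Z$ with weights proportional to $e^{-(j-m)^2/(2\kappa)}$. Their total variation distance tends to 0.*

*(iii) Suppose that $\kappa\to0$. Then $\mathcal N\in\{\lfloor m\rfloor,\lfloor m\rfloor+1\}$ with conditional probability tending to 1, and*

$$P_n(\alpha)=\frac{1+o(1)}{a\sqrt{2\pi\kappa}}\sum_{j=\lfloor m\rfloor}^{\lfloor m\rfloor+1}\binom nj\inf_{t>0}M_1(t)^jM_0(t)^{n-j}. \tag{10}$$

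**Remark 2.2** Formulas (9) and (10) together give $P_n(\alpha)$ with vanishing relative error throughout $(R.1)$–$(R.3)$. We do not treat the still larger levels at which $\lambda/a$ stays bounded. If $-\epsilon$ satisfies $(C.4)$, the left tail is obtained by changing $Y$ into $-Y$.

*Proof.* Put

$$S(x)=(2\pi\kappa)^{-1/2}\sum_{j\in\mathbb Z}e^{-x(j-m)^2/(2\kappa)}=x^{-1/2}\Theta_{\kappa/x}(m).$$

We shall prove that, for each $\nu\in\,]0,1/2[$, eventually

$$(1-\nu)S(1+\nu)\le P_n(\alpha)/B_n(\alpha)\le(1+\nu)S(1-\nu). \tag{11}$$

The intermediate value theorem then gives $P_n/B_n=(1-y)S(1+y)$ for some $y\to0$, which is (9). When $\liminf\kappa>0$, (6) and (7) show that $\Theta_{\kappa'}/\Theta_\kappa\to1$ uniformly. By passing to subsequences, it suffices to prove (11) when $\alpha$ converges and when $\alpha\to\infty$.

The following lemma takes the place of an Edgeworth expansion.

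**Lemma 2.1.** *Let $T$ be a sum of independent real random variables. Suppose that $l$ of them have a law which dominates $w$ times the Lebesgue measure on $[-2,-1]$, with $lw\ge4$.*

*(a) We have $\mathbb E[e^{-T};T>0]\le C(lw)^{-1/2}$, with $C$ absolute.*

*(b) Consider a sequence of such sums with $\mathbb ET=0$, $s^2=\mathrm{Var}\,T\to\infty$ and $lw\ge cs^2$. If the third absolute central moments of the summands add up to $o(s^3)$, then $\mathbb E[e^{-T};T>0]\sim(2\pi s^2)^{-1/2}$.*

*Proof.* Generate each of the $l$ variables by first tossing a coin with probability $w$ of heads, and drawing uniformly from $[-2,-1]$ on heads. Let $E$ be the event that there are at least $lw/2$ heads. By Chernoff's bound, $\mathbb P(E^c)\le e^{-lw/8}$.

Condition on the coins, and use $(\sin y/y)^2\le(1+y^2/3)^{-1}$ and Bernoulli's inequality. This gives

$$|\mathbb E[e^{ixT};E]|\le(1+x^2/12)^{-lw/4}\le(1+lwx^2/48)^{-1}.$$

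So the measure $\mathbb P(T\in\cdot\,,E)$ has a density $\psi\le C(lw)^{-1/2}$, and (a) follows.

In case (b), Lyapounov's theorem gives $\mathbb E[e^{ixT/s};E]\to e^{-x^2/2}$. These functions are dominated by $(1+cx^2)^{-1}$. By Fourier inversion, $s\psi(sy)$ converges uniformly to the standard normal density. Thus $s\int_0^\infty e^{-y}\psi(y)dy\to(2\pi)^{-1/2}$, while $s\mathbb P(E^c)\to0$. $\square$

We next describe the change of probability conditionally on the design point. For $t>0$ and $z\in\mathbb R$, write

$$v=tK(z),\qquad u=v\alpha,\qquad \rho=r(z_0-hz)-r(z_0),\qquad G(v)=L(v)-v\alpha .$$

Given $Z=z$, we have $tW=v(\epsilon+\rho)-u$ and $\mathbb E[e^{tW}|Z=z]=e^\gamma$. Let $\mathbb E_z$ be the conditional expectation after tilting by $e^{tW}$. Under it, $\epsilon$ has the log-concave density $e^{vy-L(v)}g(y)$. We have

$$\gamma=G(v)+v\rho,\qquad \mu:=\mathbb E_z(tW)=vG'(v)+v\rho,\qquad \mathrm{Var}_z(tW)=v^2L''(v). \tag{12}$$

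Convexity of $G$ gives $\mu\ge\gamma$. For any log-concave real variable, the third absolute central moment is at most an absolute constant times the variance to the power $3/2$ ([12, Theorem 5.22]). Hence

$$\mathbb E_z|\epsilon-L'(v)|^3\le CL''(v)^{3/2}. \tag{13}$$

Before tilting, and if $K(z)>0$, the conditional density of $tW$ is

$$y\mapsto v^{-1}g(\alpha-\rho+y/v). \tag{14}$$

Note that $g$ is bounded below on compact sets.

*The case where $\alpha\to\alpha_\infty<\infty$.* Let $G_\infty(v)=L(v)-v\alpha_\infty$. By dominated convergence,

$$h^{-1}M'(t)\to f(z_0)\int K\,G_\infty'(tK)\,e^{G_\infty(tK)}dz .$$

The limit is negative for small $t$. It tends to $+\infty$ with $t$, because the integrand is at least $-\alpha_\infty K$ everywhere and tends to $+\infty$ uniformly on $\{K>1/2\}$. Therefore $\tau$ stays in a compact subset of $]0,\infty[$.

At $t=\tau$ we then have $|\gamma|\le CK(z)$ and $\mathbb E_z|\tau W|^l\le CK(z)$ for $l\le3$. So $M(\tau)\to1$, and the first three absolute moments of $\tau W$ under the tilted law are $O(h)$. Integrating (14) over $\{K>1/2\}$ shows that this law dominates $ch$ times the Lebesgue measure on $[-2,-1]$.

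Let $T$ be the sum of $n$ independent variables with this law. It is centered, and its variance $n\tau^2M''(\tau)/M(\tau)$ has order $nh$. Lemma 2.1(b) gives

$$P_n(\alpha)=M(\tau)^n\,\mathbb E[e^{-T};T>0]\sim B_n(\alpha).$$

Since $\kappa\to\infty$ in this case, (11) holds.

*The case where $\alpha\to\infty$.* Put $t_0=(q\alpha)^{p-1}$. By $(C.4)$, $L'(v)\sim v^{q-1}$ and $L(v)\sim v^q/q$. Hence, for fixed $\xi>0$ and $t\sim\xi t_0$,

$$\frac{L(t)}t\sim\xi^{q-1}\alpha,\qquad L'(t)\sim q\xi^{q-1}\alpha,\qquad \beta:=t\alpha\sim\frac{\xi a}{q-1}. \tag{15}$$

Assumptions $(C.3)$ and $(R.2)$, with $t_0\asymp a^{1-1/p}$, also give

$$\int K^\eta<\infty,\qquad hk(1/a)\to0,\qquad ht_0=o(\sqrt a). \tag{16}$$

In particular $\lambda=o(n)$.

Let $Q_{1,t}$ be the law of $tW$ for a central observation after tilting by $e^{tW}$. Let $Q_{0,t}$ be the same for a non-central observation. We denote by $\mu_i$, $\sigma_i^2$ and $\zeta_i$ the mean, the variance and the third absolute central moment of $Q_{i,t}$.

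**Lemma 2.2.** *We have $\tau\sim t_0$. Moreover, for every sequence $t\sim t_0$:*

*(a) $n\mu_0\sim-\lambda$, $\ n\sigma_0^2\sim(b+1)\lambda$ and $n\zeta_0=O(\lambda)$.*

*(b) $Q_{0,t}$ dominates $c\lambda/n$ times the Lebesgue measure on $[-2,-1]$.*

*(c) $\mu_1\sim a$, $\ \sigma_1^2\sim qa$ and $\zeta_1=O(a^{3/2})$.*

*Proof.* We first take $t\sim\xi t_0$ with $\xi\in[1/2,3/2]$ fixed. We have $0\le L'(v)\le C\alpha$ for $v\le 2t_0$, and $L''\le C(1+L'^2)$ on $[0,\infty[$. So (13) yields

$$\mathbb E_z|tW|^l\le Cu^l,\qquad l=1,2,3. \tag{17}$$

If $K(z)\le1/2$, then $v\le0.8\,t_0$ eventually. As $L(v)/v$ is increasing and $\rho$ is bounded, (15) shows that $\gamma\le-cu$ for these $z$.

Now let $u=\beta K(z)$ range over a compact subset of $]0,\infty[$. Then $v=u/\alpha\to0$, so that $\gamma\to-u$ and $\mathbb E_z(tW)^l\to(-u)^l$ uniformly. Monotonicity of $K$ gives $|z|\le K(z)^{-\eta}\int K^\eta$. Hence $h|z|\le Ch\beta^\eta\to0$, and $f(z_0-hz)\to f(z_0)$ uniformly.

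On $\{0<K<u_0\}$, the image of $dz$ under $z\mapsto u$ has a density equivalent to $k(u/\beta)/u$ as $u/\beta\to0$. We decrease $u_0$ if necessary. Potter's bounds [2, Theorem 1.5.6] then give, for a fixed $\chi\in\,]0,1+b[$,

$$k(u/\beta)\le Ck(1/\beta)\max(u^{b-\chi},u^{b+\chi}),\qquad u\le u_0\beta .$$

Together with (17) and $\gamma\le-cu$, this allows dominated convergence. The set $\{u_0\le K\le1/2\}$ contributes only $O(he^{-c\beta})$. We obtain

$$\mathbb E[(tW)^le^{tW};K(Z)\le1/2]\sim(-1)^l\,\Gamma(b+l)\,hf(z_0)k(1/\beta),\qquad l=1,2. \tag{18}$$

In the same way, $\mathbb E[|tW|^3e^{tW};K(Z)\le1/2]=O(hk(1/\beta))$.

We can now locate $\tau$. The central part of $tM'(t)$ is

$$h\int_{K>1/2}f(z_0-hz)\,\mu\,e^\gamma dz .$$

If $\xi<1$, then (15) gives $\gamma\le-c\beta$ on $\{K>1/2\}$. The central part is $O(he^{-c\beta})$, and (18) shows that $M'(t)<0$.

If $\xi>1$, then $\mu\ge\gamma\ge c\beta$ on a fixed neighborhood of 0, and $\mu e^\gamma\ge\gamma e^\gamma\ge-1$ everywhere. The central part is at least $che^{c\beta}$, so $M'(t)>0$. Thus $\tau\sim t_0$.

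From now on $\xi=1$. Since $L\ge0$, we have $-2u\le\gamma\le0$ on $\{K\le1/2\}$. As $1-e^{-x}\le x^\eta$,

$$0\le1-M_0(t)\le Ch+Ch\beta^\eta\int K^\eta\to0 .$$

Also $k(1/\beta)\sim(q-1)^bk(1/a)$ by (15). Assertion (a) now follows from (18), the third moment bound and $\lambda=o(n)$.

For (b), let $x\in[1,2]$ and consider the points $z$ with $x\le u\le x(1+1/\alpha)$. They are non-central, and by $(C.3)$ they form a set of measure at least $ck(1/\beta)/\alpha$. On this set, $v^{-1}\ge\alpha/3$ and

$$\alpha-x/v=\alpha(1-x/u)\in[0,1].$$

So the density (14) at $y=-x$ is at least $c\alpha$ there, and $f(z_0-hz)\ge c$. Integrating in $z$ and multiplying by $e^{-x}/M_0(t)\ge e^{-2}$ proves (b).

For (c), put $D=a(1-K(z))$ on the bounded set $\{K>1/2\}$. There $|v\rho|\le Cth$ by $(C.1)$. From (15),

$$G(t)=o(\beta),\qquad G(t/2)\sim-(2^{-1}-2^{-q})\beta,\qquad tG'(t)\sim a .$$

The convex function $G$ lies above its tangent at $t$ and below its chord over $[t/2,t]$. Therefore

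$$-CD\le G(v)-G(t)\le-cD .$$

For a central observation, the tilted density of $Z$ is proportional to $f(z_0-hz)e^{G(v)-G(t)+v\rho}$. By $(C.2)$, $D\le C$ when $|z|\le1/a$, so the normalizing integral is at least $ca^{-1}e^{-Cth}$. The tilted probability of $\{D>x\}$ is thus at most $Ca\,e^{Cth-cx}$. By (16), the $L^3$ norm of $D$ under the tilted law satisfies

$$\|D\|_3=O(\log a+th)=o(\sqrt a). \tag{19}$$

The derivative of $v\mapsto vG'(v)$ is $O(\alpha)$ on $[t/2,t]$. Hence (12) gives

$$\mu=tG'(t)+O(D+th).$$

By (19), the conditional mean $\mu$ is within $o(\sqrt a)$ of the constant $tG'(t)\sim a$ in $L^3$. The conditional variance is $v^2L''(v)=(1+o(1))\,qa\,K(z)^q$, and $K(Z)\to1$ in probability by (19). The conditional third absolute central moment is $O(a^{3/2})$ by (13). This proves (c). $\square$

We return to the theorem. At $t=\tau$, the equation $M'(\tau)=0$ reads $m\mu_1+(n-m)\mu_0=0$. Since $\mu_0/\mu_1\to0$, Lemma 2.2 gives

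$$m=o(n),\qquad m\sim\lambda/a\to\infty,\qquad A:=\mu_1(\tau)-\mu_0(\tau)\sim a .$$

Furthermore

$$n\tau^2M''(\tau)/M(\tau)=m(\sigma_1^2+\mu_1^2)+(n-m)(\sigma_0^2+\mu_0^2)\sim ma^2 .$$

Put $s^2=\kappa a^2=(q+b+1)\lambda$. We then have

$$B_n(\alpha)\sim\frac{M(\tau)^n}{a\sqrt{2\pi m}},\qquad\text{that is,}\qquad \frac{M(\tau)^n}{2\pi s\sqrt m}\sim\frac{B_n(\alpha)}{\sqrt{2\pi\kappa}} . \tag{20}$$

We split the event according to $\mathcal N$, and use a different change of probability for each value. Let

$$P_{n,j}=\mathbb P\Big(\sum W_i>0,\ \mathcal N=j\Big),$$

and let $\pi_j$ be the binomial probabilities with parameters $n$ and $m/n$. For $t=\tau(1+\delta)>0$,

$$P_{n,j}=\binom njM_1(t)^jM_0(t)^{n-j}E_{j,t}=M(\tau)^n\,\pi_j\,e^{\Psi_j(\delta)}E_{j,t}. \tag{21}$$

Here $E_{j,t}=\mathbb E[e^{-T};T>0]$, where $T$ is the sum of $j$ variables with law $Q_{1,t}$ and $n-j$ variables with law $Q_{0,t}$, all independent. The function $\Psi_j$ is

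$$\Psi_j(\delta)=j\log\frac{M_1(t)}{M_1(\tau)}+(n-j)\log\frac{M_0(t)}{M_0(\tau)} .$$

It is convex, with $\Psi_j'(\delta)=\mathbb ET/(1+\delta)$ and $\Psi_j''(\delta)=\mathrm{Var}\,T/(1+\delta)^2$. In particular $\Psi_j(0)=0$ and $\Psi_j'(0)=(j-m)A$.

Set $\omega=1+\sqrt\kappa$ and $\delta^*=\omega a/s^2$. As $\kappa\asymp m/a$, we have $\omega=o(\sqrt m)$ and $\delta^*\asymp\omega/m\to0$. Fix $R\ge4$. By Lemma 2.2, uniformly in $0\le j\le n$ and $|\delta|\le2R\delta^*$,

$$\Psi_j''(\delta)=(1+o(1))\big(jqa+(1-j/n)(b+1)\lambda\big)\le2s^2+2qa|j-m| . \tag{22}$$

We distinguish three ranges of $j$.

First let $|j-m|\le R\omega$. Then $\pi_j\sim(2\pi m)^{-1/2}$ by Stirling's formula, and $\Psi_j''\sim s^2$ by (22). So $\Psi_j'$ vanishes at a point $\delta_j$ with $|\delta_j|\le2R\delta^*$, and

$$\Psi_j(\delta_j)=-(1+o(1))\frac{(j-m)^2A^2}{2s^2}=-(1+o(1))\frac{(j-m)^2}{2\kappa} .$$

For this choice of $\delta$, the sum $T$ is centered and its variance is equivalent to $s^2$. The third moments of its summands add up to

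$$O(ma^{3/2}+\lambda)=O(s^3/\sqrt m).$$

Lemmas 2.2(b) and 2.1(b) give $E_{j,t}\sim(2\pi s^2)^{-1/2}$. By (20) and (21), uniformly in these $j$,

$$\frac{P_{n,j}}{B_n(\alpha)}=\frac{1+o(1)}{\sqrt{2\pi\kappa}}\exp\Big(-(1+o(1))\frac{(j-m)^2}{2\kappa}\Big). \tag{23}$$

Next let $|j-m|>R\omega$ and $j\le n/2$. Take $\delta=-\delta^*\,\mathrm{sign}(j-m)$. Note that $\delta^*a=\omega/\kappa$ and $(\delta^*s)^2=\omega^2/\kappa$. By (22), eventually

$$\Psi_j(\delta)\le-\delta^*A|j-m|+(\delta^*)^2(s^2+qa|j-m|)\le-\frac{\omega|j-m|}{2\kappa}+\frac{\omega^2}\kappa\le-\frac{\omega|j-m|}{4\kappa}.$$

Moreover $\pi_j\le C/\sqrt m$, and $E_{j,t}\le C/s$ by Lemmas 2.2(b) and 2.1(a). Hence

$$P_{n,j}/B_n(\alpha)\le C\kappa^{-1/2}e^{-\omega|j-m|/(4\kappa)},$$

with $C$ independent of $R$. Since $\omega^2\ge1+\kappa$ and $R\ge4$,

$$\sum_{|j-m|>R\omega}e^{-\omega|j-m|/(4\kappa)}\le2\Big(1+\frac{4\kappa}\omega\Big)e^{-R\omega^2/(4\kappa)}\le8\omega\,e^{-R/4}e^{-1/\kappa}. \tag{24}$$

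The same bound holds for the sum of $e^{-x(j-m)^2/(2\kappa)}$ over $|j-m|>R\omega$, for any $x\ge1/2$. On the other hand,

$$\sqrt{2\pi\kappa}\,S(x)\ge c\,\omega\,e^{-1/(4\kappa)},\qquad x\le2. \tag{25}$$

To see this, keep the integer nearest to $m$ if $\kappa\le1$, and the integers with $|j-m|\le\sqrt\kappa$ otherwise. So, for $x\in[1/2,2]$, the second range contributes at most $Ce^{-R/4}S(x)$, both to $P_n/B_n$ and to $S(x)$.

Finally, take $\delta=0$ in (21) for $j>n/2$. Eventually

$$\sum_{j>n/2}P_{n,j}\le M(\tau)^n\,2^n(m/n)^{n/2}\le M(\tau)^ne^{-n}.$$

We have $s\sqrt m=o(n)$ and $1/\kappa=O(a/m)=o(n)$. By (20) and (25), this range contributes $o(S(2))$ to $P_n/B_n$.

Choosing $R$ large and summing (23), we obtain (11). This proves (i).

In (ii) and (iii) we necessarily have $\alpha\to\infty$. If $\kappa$ has a positive finite limit, then (23) and the bounds for the other two ranges give (ii).

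If $\kappa\to0$, take $R=4$. The integer nearest to $m$ has $|j-m|\le1/2$. Every integer other than $\lfloor m\rfloor$ and $\lfloor m\rfloor+1$ has $|j-m|\ge1$. By (23), (24) and the bound for $j>n/2$, all these other integers together are negligible. For the two remaining ones, $t=\tau(1+\delta_j)$ minimizes the log-convex function $M_1^jM_0^{n-j}$, and $E_{j,t}\sim(a\sqrt{2\pi\kappa})^{-1}$. So (10) follows from (21). $\square$

**Remark 2.3** The proof shows why an Edgeworth argument cannot reach the threshold. Suppose that $\kappa\to\kappa_0\in\,]0,\infty[$, and consider $T=\tau\sum W_i$ under the tilted law. Given $\mathcal N=j\sim m$, the variable $(T-(j-m)A)/s$ is asymptotically standard normal. Hence

$$|\mathbb Ee^{2\pi iT/A}|\to e^{-2\pi^2\kappa_0}>0 .$$

The standard deviation of $T$ is equivalent to $A\sqrt m$. So the characteristic function of the standardized sum stays away from 0 at a frequency equivalent to $2\pi\sqrt m\to\infty$. Cramér's condition serves precisely to exclude this.

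## 3 Limits of the Bahadur-Rao formula

### 3.1 Notations and assumptions

We now consider a sequence of bandwidths $h=h_n$ and assume:

$(C.5)$ $h\to0$ and $nh\to\infty$. Moreover $nh^5=O(1)$ if $b\ge0$, and $nh^2=O(1)$ if $b<0$.

This contains the bandwidths with $nh\to\infty$ allowed in (3). For $b\ge0$, it also contains the usual choice $h\asymp n^{-1/5}$.

We write $\kappa_n(\alpha)$ and $m_n(\alpha)$ to display the dependence on the level. The function $\kappa_n$ is $nh$ times a fixed function, which is continuous and regularly varying at infinity with index $-p(2+b)$. For large $n$, let $\alpha_n^*$ be the largest solution of $\kappa_n(\alpha)=1$. Then

$$\alpha_n^*=(nh)^{\frac1{p(2+b)}+o(1)},\qquad \kappa_n(\xi\alpha_n^*)\to\xi^{-p(2+b)}\quad(\xi>0).$$

For standard Gaussian noise we have $a=2\alpha^2$. With $N=nhf(z_0)$, formula (5) gives the following values.

| Kernel | $k(u)$ near 0 | $\kappa$ as $\alpha\to\infty$ | Order of $\alpha_n^*$ |
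|---|---|---|---|
| Epanechnikov, $(1-z^2)_+$ | $u$ | $N/(2\alpha^6)$ | $N^{1/6}$ |
| Biweight, $(1-z^2)_+^2$ | $\sqrt u/2$ | $7\sqrt{2\pi}\,N/(64\alpha^5)$ | $N^{1/5}$ |
| Gaussian, $e^{-z^2/2}$ | $(2/\log(1/u))^{1/2}$ | $3N/(4\alpha^4\sqrt{\log\alpha})$ | $N^{1/4}(\log N)^{-1/8}$ |
| Exponential, $e^{-\lvert z\rvert}$ | $2$ | $3N/(2\alpha^4)$ | $N^{1/4}$ |
| Cauchy, $(1+z^2)^{-1}$ | $u^{-1/2}$ | $5\sqrt{2\pi}\,N/(8\alpha^3)$ | $N^{1/3}$ |

### 3.2 The range of validity

**Theorem 3.1.** *Assume $(C.1)$–$(C.5)$. Fix $\alpha_0>0$ and let $\alpha_n\ge\alpha_0$.*

*(i) We have*

$$\sup_{\alpha_0\le\alpha\le\alpha_n}\Big|\frac{P_n(\alpha)}{B_n(\alpha)}-1\Big|\to0\qquad\text{if and only if}\qquad\alpha_n=o(\alpha_n^*).$$

*(ii) If $\alpha_n=\xi\alpha_n^*$ with $\xi>0$ fixed, and $\kappa_0=\xi^{-p(2+b)}$, then*

$$\sup_{\alpha_0\le\alpha\le\alpha_n}\frac{P_n(\alpha)}{B_n(\alpha)}\to\Theta_{\kappa_0}(0)>1,\qquad\inf_{\alpha_0\le\alpha\le\alpha_n}\frac{P_n(\alpha)}{B_n(\alpha)}\to\Theta_{\kappa_0}(1/2)<1 .$$

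*(iii) Suppose that $\alpha_n/\alpha_n^*\to\infty$ and that $(n,h,\alpha_n)$ satisfies $(R.2)$–$(R.3)$. Then there are levels $\alpha_n'\sim\alpha_n$ and $\alpha_n''\sim\alpha_n$ such that*

$$\frac{P_n(\alpha_n')}{B_n(\alpha_n')}\sim\frac1{\sqrt{2\pi\kappa_n(\alpha_n)}}\to\infty,\qquad\log\frac{P_n(\alpha_n'')}{B_n(\alpha_n'')}\sim-\frac1{8\kappa_n(\alpha_n)}\to-\infty .$$

**Remark 3.1** Take Gaussian noise and the Epanechnikov kernel. Near the level $N^{1/5}$, the approximation $B_n$ is too small by a factor of order $N^{1/10}$ at some levels. At others it is too large by a factor $\exp((1/4+o(1))N^{1/5})$.

For any kernel with compact support we have $M(\tau)\ge1-Ch$. The transition then takes place among probabilities $\exp(-O(nh))$, which is the scale of the large deviation principle of [11].

*Proof.* We begin with (ii), and check that Theorem 2.1 applies uniformly on $[\alpha_0,\xi\alpha_n^*]$. By regular variation [2, Theorem 1.5.3], the infimum of $\kappa_n$ on this interval tends to $\kappa_0$. We have $\lambda/a=\kappa a/(q+b+1)$, and $\kappa\to\infty$ when $\alpha$ is bounded. So $(R.3)$ holds.

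On the same interval, $a\le(nh)^{1/(2+b)+o(1)}$. If $b\ge0$, this is at most $h^{-2+o(1)}$, and $(R.2)$ holds with any $\eta\in\,]\max(0,1/2-1/p),1/2[$. If $b<0$, it is eventually at most $h^{-1}$, and $(R.2)$ holds with any admissible $\eta<1$.

Thus, uniformly on the interval,

$$P_n(\alpha)/B_n(\alpha)=\Theta_{\kappa_n(\alpha)}(m_n(\alpha))(1+o(1)).$$

By the monotonicity properties stated after (7), the ratio lies between $\Theta_{\kappa_0}(1/2)-o(1)$ and $\Theta_{\kappa_0}(0)+o(1)$.

To see that these bounds are attained, fix $\theta\in\,]0,1[$. The function $m_n$ is continuous. By Theorem 2.1(i),

$$m_n(\alpha_n)\to\infty,\qquad m_n(\theta\alpha_n)/m_n(\alpha_n)\to\theta^{-p(1+b)}>1 .$$

So, for large $n$, $m_n$ takes both an integer value and a value in $\mathbb Z+1/2$ on $[\theta\alpha_n,\alpha_n]$. Letting $\theta\to1$ slowly gives levels $\alpha_n'\sim\alpha_n$ and $\alpha_n''\sim\alpha_n$ with $m_n(\alpha_n')\in\mathbb Z$ and $m_n(\alpha_n'')\in\mathbb Z+1/2$. This proves (ii).

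The same construction of $\alpha_n'$ and $\alpha_n''$ works under the assumptions of (iii), where $\kappa_n(\alpha_n)\to0$. The conclusion then follows from (9), (6) and (8).

It remains to prove (i). If $\alpha_n=o(\alpha_n^*)$, apply (ii) and let $\xi\to0$. Otherwise there is $\xi>0$ such that $\alpha_n\ge\xi\alpha_n^*$ along a subsequence, and (ii) shows that the supremum does not tend to 0. $\square$

### 3.3 A lower bound for every formula of Bahadur-Rao type

One might hope to extend the range by modifying the exponent or the prefactor. For given $h$ and $\alpha$, both (3) and (4) have the form $Cn^{-1/2}e^{-nI}$. For (3), this is true whether $c$ is read as a constant or as $nh^2$.

We now allow arbitrary $C$ and $I$. They may depend on $n$, $h$, $\alpha$ and the whole model. We only ask that the formula work for the sample sizes in

$$J=\{n'\in\mathbb N:\ n\le n'\le n(1+3/m)\},$$

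with $h$ and $\alpha$ unchanged. In the theorem below $m\to\infty$, so all these sample sizes are equivalent to $n$.

**Theorem 3.2.** *Assume $(C.1)$–$(C.4)$, $(R.1)$–$(R.3)$ and $\kappa=O(1)$. Then*

$$\inf_{C>0,\ I\in\mathbb R}\ \max_{n'\in J}\ \Big|\log\frac{P_{n'}(\alpha)}{C\,n'^{-1/2}e^{-n'I}}\Big|\ \sim\ \frac12\log\frac{\Theta_\kappa(0)}{\Theta_\kappa(1/2)} . \tag{26}$$

*The right-hand side is bounded away from 0. It is equivalent to $1/(16\kappa)$ if $\kappa\to0$.*

*Proof.* The assumptions imply $\alpha\to\infty$. By passing to subsequences, we may suppose that $\kappa$ converges in $[0,\infty[$. Put

$$\mathcal E=\log\frac{\Theta_\kappa(0)}{\Theta_\kappa(1/2)} .$$

It is bounded away from 0 by (7), and $\mathcal E\sim1/(8\kappa)$ if $\kappa\to0$ by (8).

The function $M$, the point $\tau$ and the number $w=m/n$ depend on $h$ and $\alpha$ but not on the sample size. So $\log B_{n'}(\alpha)+\frac12\log n'$ is affine in $n'$. The left-hand side of (26) is therefore the uniform distance on $J$ from

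$$F(n')=\log(P_{n'}(\alpha)/B_{n'}(\alpha))$$

to the set of affine functions.

Theorem 2.1 applies uniformly to the triples $(n',h,\alpha)$, $n'\in J$, with $n'w$ in place of $m$. Using (8) when $\kappa\to0$, we get

$$F(n')=\log\Theta_\kappa(n'w)+o(\mathcal E)\qquad\text{uniformly on }J. \tag{27}$$

The constant function $\frac12\log(\Theta_\kappa(0)\Theta_\kappa(1/2))$ is thus within $(1/2+o(1))\mathcal E$ of $F$. This is the upper bound.

For the lower bound, recall that $w\to0$. Choose an integer $n_1\in[n,n+1/w+1]$ with $\|n_1w\|\le w$. Put $\Delta=\lfloor1/(2w)\rfloor$, $n_2=n_1+\Delta$ and $n_3=n_1+2\Delta$. Eventually all three belong to $J$, since $n(1+3/m)=n+3/w$. Moreover

$$\|n_1w\|\to0,\qquad\|n_2w\|\to1/2,\qquad\|n_3w\|\to0 .$$

By (27), and by continuity of $\Theta$ or by (8),

$$F(n_1)-2F(n_2)+F(n_3)=(2+o(1))\,\mathcal E .$$

This second difference is unchanged when an affine function is subtracted from $F$. It is also at most four times the uniform norm of the difference. Hence every affine function is at distance at least $(1/2+o(1))\mathcal E$ from $F$. $\square$

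**Remark 3.2** The lower bound in (26) applies equally to any approximation that differs from $Cn'^{-1/2}e^{-n'I}$ by a factor $1+o(1)$ uniformly on $J$. So correction terms tending to 0, such as further terms of an asymptotic series, cannot extend the range found in Theorem 3.1.
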